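# Full Newton steps with a constant barrier update for convex quadratic optimization, and the best power in the Darvay–Takács transformation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interior point algorithms based on algebraic equivalent transformations are analyzed with an update parameter $\theta$ of order $1/\sqrt n$, but are run with a constant $\theta$. We analyze constant updates for strictly feasible convex quadratic problems, without assuming uniqueness or strict complementarity. Two scalar recursions determine whether $\theta$ is admissible for a given search direction. If it is, a safeguarded full-Newton step algorithm started near the central path solves at most
$$\frac{\ln(n\mu_0/\epsilon)}{-\ln(1-\theta)}+O\big(n^{2.5}\ln(2n\chi)\big)$$
Newton systems. Here $\chi$ depends only on the constraint matrix and the Hessian, and the hidden constant depends only on the direction and $\theta$. The usual $O(\sqrt n\ln(n\mu_0/\epsilon))$ bound also holds. For the Darvay–Takács transformation with $\psi(t)=t^q$, we find all admissible updates. Their range is widest for $q=\frac34$, where it is $0<\theta<\frac89$. With a constant update, no power guarantees a Q-linear factor below $\frac19$ for the duality gap.

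**AMS subject classifications (2020):** 90C51; 90C20.

**Keywords:** Interior point algorithm; Convex quadratic programming; Algebraic transformation; Full Newton step; Constant update.

## 1 Introduction

Full-Newton step methods are among the simplest polynomial algorithms for linear optimization (LO) and convex quadratic optimization (CQO). Each iteration multiplies the barrier parameter $\mu$ by $1-\theta$ and takes one undamped Newton step. The only choices are $\theta$ and the search direction.

A large family of directions comes from the algebraic equivalent transformation (AET) of Darvay [4], which Achache [1] carried over to CQO. Darvay, Papp and Takács [5] used the function $t-\sqrt t$. Darvay and Takács [6] then linearized the equation $\psi(xs/\mu)=\psi(\sqrt{xs/\mu})$ with $\psi(t)=t^2$. Other powers $t^q$ followed: $q\ge2$ in [10], and $q=\frac74$ and $q=\frac32$ in [19, 21]. For CQO, the power $2$ was treated in [20]. Most recently, Kraria, Merikhi and Benterki [11] took $q=\frac54$, and proposed looking for better powers between $\frac12$ and $1$.

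The bounds in these works do not separate the directions. They take $\theta$ of order $1/\sqrt n$ and give $O(\sqrt n\ln(n\mu_0/\epsilon))$ iterations. The tests in [11] mostly use $\theta=\frac12$, which is far outside this theory. They succeed up to $n=10000$, with no visible factor $\sqrt n$. It is therefore natural to ask when a constant update works, what complexity it gives, and which power allows the largest one.

We obtain three results, for any CQO problem with a strictly feasible primal-dual point.

1. We call $\theta$ *admissible* for a direction if the method converges stably on the two one-variable problems $\min x$ and $\min \frac12x^2$, $x\ge0$. On any problem, a run started near the central path then imitates these two, as long as $\mu$ avoids at most $n(n+1)/2$ explicit intervals (Theorem 3).
2. If failed steps are replaced by short full steps, an admissible update gives the bound stated in the abstract. The coefficient of $\ln(1/\epsilon)$ is independent of $n$, and the additive term is independent of $b$, $c$ and $\epsilon$ (Theorem 4).
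3. For a two-parameter family containing all the directions above, the admissible updates form an explicit interval $(0,\theta^*)$. No constant update guarantees a Q-linear factor below $1-\theta^*$ (Theorems 1 and 2). Among the Darvay–Takács powers, the unique best in this sense is $q=\frac34$, with factor $\frac19$. The factors for $q=\frac54$ and $q=2$ are $\frac9{25}$ and $\frac9{16}$.

The closest complexity result is that of Monteiro and Tsuchiya [14] for LO. They bound a predictor-corrector method by a term of order $n^{3.5}$ times a logarithmic condition number, plus a term that grows slowly with $1/\epsilon$. Separating variables by magnitude is an idea of Vavasis and Ye [18], and our condition number is the circuit imbalance used in [3]. Exact algorithms of a different kind, with operation counts independent of $b$ and $c$, exist for classes of CQO problems [2, 7].

In CQO some variables behave like $\sqrt\mu$ [13], and this prevents superlinear convergence of the classical Newton step [15]. Superlinear convergence can be recovered by estimating the optimal partition or by using higher-order steps [12, 17]. Our subject is instead the ordinary full AET step. The threshold $\theta^*$ is similar in spirit to the sharp step size $\frac23$ for affine scaling [8].

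Section 2 fixes the notation. Section 3 compares the directions and states the algorithm. Section 4 proves the convergence and complexity results. Section 5 compares our formulas with the numerical results of [11], and Section 6 concludes.

## 2 Preliminaries

We study the pair
$$\min\{\tfrac12x^TQx+c^Tx:\ Ax=b,\ x\ge0\},\tag{P}$$
$$\max\{b^Ty-\tfrac12x^TQx:\ A^Ty+s=Qx+c,\ s\ge0\},\tag{D}$$
where $Q\in\mathbb R^{n\times n}$ is symmetric positive semidefinite and $A\in\mathbb R^{m\times n}$ has rank $m\ge0$. We assume that some primal-dual feasible point has $x>0$ and $s>0$. Optimal solutions then exist, and they are the feasible points with $xs=0$.

Operations on vectors are componentwise, $e$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm. Since $y$ is determined by $x$ and $s$, we work with $z=(x,s)\in\mathbb R^{2n}$. The indices of $x_i$ and $s_i$ are called *partners*, and the partner of $j$ is written $\bar j$. We define $S:\mathbb R^{2n}\to\mathbb R^n$ by $(Sd)_i=d_i+d_{\bar i}$.

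Differences of feasible points lie in the $n$-dimensional space
$$\mathcal W=\{(\Delta x,\Delta s):\ A\Delta x=0,\ \Delta s-Q\Delta x\in\operatorname{range}A^T\},$$
on which
$$\Delta x^T\Delta s=\Delta x^TQ\Delta x\ge0.\tag{1}$$
For $z>0$ we put $\mathcal W_z=\{d: zd\in\mathcal W\}$, and we write $\operatorname{dist}_z(d)$ for the distance from $d$ to $\mathcal W_z$.

A nonzero vector of $\mathcal W$ is *elementary* if its support is minimal. There are finitely many such vectors up to scaling, so the number
$$\chi=\max\{|g_j/g_l|:\ g\in\mathcal W\text{ elementary},\ g_l\ne0\}\ge1$$
is finite. It depends only on $A$ and $Q$. We use the conformal decomposition theorem [16]: every $u\in\mathcal W$ is a sum of at most $2n$ elementary vectors $g$ such that $g_ju_j>0$ whenever $g_j\neq0$.

Given $\Gamma\ge1$, a strictly feasible $z$ is *balanced at* $\mu$ if $\mu e\le xs\le\Gamma\mu e$. The first lemma records what (1) gives at such a point.

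**Lemma 1.** Let $z$ be balanced at $\mu$, and let $w=xs/\mu$. For every $d\in\mathbb R^{2n}$ and every optimal $z^*$,
$$\|d\|\le\sqrt\Gamma\,\big(\|Sd\|+3\operatorname{dist}_z(d)\big),\tag{2}$$
$$\sum_{i=1}^nw_id_id_{\bar i}\ge-\Gamma\|d\|\operatorname{dist}_z(d),\tag{3}$$
$$\sum_{j=1}^{2n}z_j^*/z_j\le n\Gamma.\tag{4}$$

*Proof.* Let $d'$ be the projection of $d$ onto $\mathcal W_z$. By (1), $\sum_iw_id_i'd'_{\bar i}\ge0$. Hence
$$\|d'\|^2\le\sum_iw_i(d'_i+d'_{\bar i})^2\le\Gamma\|Sd'\|^2.$$
Since $\|S\|=\sqrt2$, this gives (2). The values of the quadratic form in (3) at $d$ and $d'$ differ by at most $\frac\Gamma2\|d-d'\|\,\|d+d'\|$, which gives (3).

Finally, let $f=z^*/z$. Then $e-f\in\mathcal W_z$ and $f_if_{\bar i}=0$. Thus $\sum_iw_i(1-f_i-f_{\bar i})\ge0$, and (4) follows. □

## 3 Choice of the search direction for CQO

An AET replaces $xs=\mu e$ by $\varphi(xs/\mu)=0$, where $\varphi(1)=0$ and $\varphi'>0$. The Darvay–Takács equation is the case $\varphi(t)=\psi(t)-\psi(\sqrt t)$. Newton's method gives
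$$A\Delta x=0,\qquad -Q\Delta x+A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=xs\,h\Big(\ln\frac{xs}\mu\Big),$$
where $h(\ln t)=-\varphi(t)/(t\varphi'(t))$.

Accordingly, a *direction* is a $C^2$ function $h$ on an open interval containing $[0,\infty)$, with $h(0)=0$ and $h'(0)=-1$. The *full step with target* $\mu$ is
$$z^+=z(e+d),\qquad d\in\mathcal W_z,\qquad Sd=h\Big(\ln\frac{xs}\mu\Big).\tag{5}$$
By (2), $S$ is injective on $\mathcal W_z$, so $d$ exists and is unique.

Our main examples are $\varphi(t)=t^\alpha-t^\beta$ for $\alpha>\beta\ge0$, and $\varphi(t)=t^\alpha\ln t$ for $\alpha=\beta\ge0$. We denote the resulting direction by $h_{\alpha,\beta}$. The power $\psi(t)=t^q$ corresponds to $(\alpha,\beta)=(q,q/2)$.

The function $Y(\ell)=\varphi(\exp\ell)$ satisfies $Y''=(\alpha+\beta)Y'-\alpha\beta Y$, and $h=-Y/Y'$. Therefore
$$h'=-G(-h),\qquad G(t)=(1-\alpha t)(1-\beta t).\tag{6}$$
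In particular, $h_{\alpha,\beta}$ is strictly decreasing and maps $[0,\infty)$ onto $(-1/\alpha,0]$, where $1/0=\infty$.

Fix $\theta\in(0,1)$, and put
$$\rho=1-\theta,\qquad\gamma=-\ln\rho,\qquad\mu_k=\rho^k\mu_0.$$
The *plain iteration* obtains $z^{k+1}$ from $z^k$ by a full step with target $\mu_{k+1}$. This is the method tested in [11]. It *breaks down* if a step is undefined or loses strict feasibility. The *Q-linear factor* of an infinite run is the upper limit of the ratios of consecutive duality gaps. We write $\ell^k=\ln(x^ks^k/\mu_{k+1})$.

Consider the one-variable problems
$$\text{(M1)}\quad\min\{x:x\ge0\},\qquad\qquad\text{(M2)}\quad\min\{\tfrac12x^2:x\ge0\}.$$
In (M1) we have $s=1$, and a step multiplies the gap by $1+h(\ell^k)$. In (M2) we have $s=x$, and the factor is $(1+h(\ell^k)/2)^2$. Thus $\ell^k$ is updated by the respective maps
$$F(\ell)=\ell+\ln(1+h(\ell))+\gamma,\qquad\hat F(\ell)=\ell+2\ln\big(1+\tfrac12h(\ell)\big)+\gamma .$$
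Starting from $x^0s^0=\mu_0$ gives the sequences
$$a_0=\hat a_0=\gamma,\qquad a_{k+1}=F(a_k),\qquad\hat a_{k+1}=\hat F(\hat a_k).\tag{7}$$

**Definition 1.** The update $\theta$ is *admissible* for $h$ if both sequences in (7) are defined and positive for all $k$, and converge to finite limits $a_*$ and $\hat a_*$ with $|F'(a_*)|<1$ and $|\hat F'(\hat a_*)|<1$.

For an admissible update, passing to the limit gives
$$1+h(a_*)=\rho,\qquad1+\tfrac12h(\hat a_*)=\sqrt\rho,\qquad-2\rho<h'(a_*)<0.\tag{8}$$

The next lemma shows that, in our family, the local conditions at $a_*$ already imply convergence from $a_0$.

**Lemma 2.** Let $h=h_{\alpha,\beta}$, $\alpha\theta<1$ and $G(\theta)<2\rho$. Then $(a_k)$ is defined and positive, and it converges to a limit $a_*$ with $|F'(a_*)|<1$.

*Proof.* Let $a_*>0$ solve $h(a_*)=-\theta$. With $u=1+h(\ell)>0$, equation (6) gives
$$F'(\ell)=1-\frac{G(1-u)}u=-R(u),\qquad R(u)=\frac{(1-u)(c_1-c_2u)}u,\tag{9}$$
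where $c_1=(1-\alpha)(1-\beta)$ and $c_2=\alpha\beta$. Since $0<G(\theta)<2\rho$, we have $|F'(a_*)|=|R(\rho)|<1$. Note also that $a_0=F(0)$.

Suppose first that $\alpha\ge1$. Then $G(t)\le1-t$ on $[0,\theta]$, so $F$ is nondecreasing on $[0,a_*]$. Moreover $F(\ell)>\ell$ on $[0,a_*)$. Hence $(a_k)$ is nondecreasing and tends to $a_*$.

Now let $\alpha<1$, so that $c_1,c_2\ge0$. For $\tau\le\gamma$, define $L(\tau)\ge0$ by $1+h(L(\tau))=\rho\exp\tau$. Then $L(\gamma)=0$, $L(0)=a_*$, and
$$F(L(\tau))=L(\tau)+\tau,\qquad L'(\tau)=-\frac1{1+R(\rho\exp\tau)}<0.$$
For $0\le\tau\le\gamma$, put $u_\pm=\rho\exp(\pm\tau)\in(0,1]$. Since $u_+u_-=\rho^2$ and $u_++u_-\ge2\rho$,
$$0\le(1-u_+)(1-u_-)\le(1-\rho)^2,\qquad(c_1-c_2u_+)(c_1-c_2u_-)\le(c_1-c_2\rho)^2.$$
It follows that $R(u_+)R(u_-)\le R(\rho)^2<1$, and therefore
$$\frac1{1+R(u_+)}+\frac1{1+R(u_-)}>1.$$
Integration gives $L(-\tau)-L(\tau)>\tau$ for $0<\tau\le\gamma$.

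Consequently, if $0<|\tau|\le\gamma$, then $L(\tau)+\tau$ lies strictly between $L(|\tau|)$ and $L(-|\tau|)$. It equals $L(\tau^+)$ for a unique $\tau^+$, and $|\tau^+|<|\tau|$. The map $\tau\mapsto\tau^+$ is continuous on $[-\gamma,\gamma]$, so by compactness its orbit from $\gamma$ tends to $0$. Thus $a_k>0$ and $a_k\to a_*$. □

We now define two thresholds.

- Put $\theta_1=1-\big(1-\frac1{2\alpha}\big)^2$ if $\alpha>\frac12$, and $\theta_1=1$ otherwise.
- If $\alpha<1$, the convex function $G(t)-2(1-t)$ is negative at $0$ and positive at $1$. Let $\theta_2$ be its unique zero in $(0,1)$. If $\alpha\ge1$, put $\theta_2=1$.

**Theorem 1.** The update $\theta\in(0,1)$ is admissible for $h_{\alpha,\beta}$ if and only if $\theta<\theta^*:=\min\{\theta_1,\theta_2\}$.

*Proof.* Put $\hat\theta=1-\sqrt\rho$. The condition $\theta<\theta_1$ is equivalent to $2\alpha\hat\theta<1$. Necessity of both conditions now follows from (6), (8) and $h>-1/\alpha$.

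Conversely, let $\theta<\theta^*$. Since $\theta\le2\hat\theta$, we have $\alpha\theta<1$. Also $G(\theta)<2\rho$: for $\alpha<1$ this is the condition $\theta<\theta_2$, and for $\alpha\ge1$ we have $G(\theta)\le\rho$. So Lemma 2 applies to $(a_k)$.

By (6), $\frac12h_{\alpha,\beta}(2\ell)=h_{2\alpha,2\beta}(\ell)$. Hence $(\hat a_k/2)$ is the first sequence of (7) for the parameters $(2\alpha,2\beta,\hat\theta)$. Lemma 2 applies to it too, because $2\alpha\hat\theta<1$ and
$$G(2\hat\theta)\le G(\theta)<2\rho\le2(1-\hat\theta).\qquad\square$$

The following theorem shows that exceeding $\theta^*$ cannot improve the guaranteed Q-linear factor.

**Theorem 2.** Let $h=h_{\alpha,\beta}$.

(i) On (M2), every strictly feasible full step multiplies the gap by more than $1-\theta_1$, whatever its target.

(ii) Let $\theta\in(0,1)$. On (M1), for all but countably many values of $x^0/\mu_0$, the plain iteration either breaks down or has Q-linear factor at least $1-\theta_2$.

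*Proof.* Part (i) follows from $h>-1/\alpha$.

In (ii) we may assume $\alpha<1$. Suppose that an infinite run has Q-linear factor smaller than some $\rho'<1-\theta_2$. Then $\ell^k$ eventually stays in the interval
$$I=\{\ell:0<1+h(\ell)\le\rho'\},$$
which is bounded because $-1/\alpha<-1$.

On $[1-\rho',1)$ the function $G(t)/(1-t)$ exceeds $2$, and it tends to infinity as $t\to1$. By (9), $\sup_IF'<-1$. The differences $|\ell^{k+1}-\ell^k|$ therefore grow geometrically unless they vanish. So some $\ell^k$ equals the unique fixed point of $F$.

By (9), $F'$ has at most two zeros, so $F$ is finite-to-one. Only countably many values of $\ell^0$ can reach the fixed point. □

**Corollary 1.** Among the Darvay–Takács powers $\psi(t)=t^q$, $q>0$, the threshold $\theta^*$ attains its maximum only at $q=\frac34$, where $\theta^*=\frac89$. For $q\ge\frac34$ we have $1-\theta^*=\big(1-\frac1{2q}\big)^2$.

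*Proof.* Here $G(t)=(1-qt)(1-qt/2)$. For fixed $t\in(0,1]$ this is strictly decreasing in $q\in(0,1)$, so $\theta_2$ is strictly increasing there. The threshold $\theta_1$ is strictly decreasing for $q>\frac12$. At $q=\frac34$ we have $\theta_1=\frac89$ and $G(\frac89)=\frac13\cdot\frac23=2(1-\frac89)$, so $\theta_2=\frac89$ as well. □

In the customary scaled notation $v=\sqrt{xs/\mu}$, the best power gives
$$p_v=\frac{8v-8v^{7/4}}{6v^{3/4}-3e}.$$
Theorem 3 will show that every factor in $(1-\theta^*,1)$ is achieved on every problem, from starting points near the end of the central path. Table 1 compares the usual directions.

**Table 1.** Thresholds and limiting factors.

| Transformation | $(\alpha,\beta)$ | $\theta^*$ | $1-\theta^*$ |
|---|---|---|---|
| $\varphi=\ln t$ | $(0,0)$ | $1/2$ | $1/2$ |
| $\varphi=\sqrt t-1$ | $(1/2,0)$ | $2/3$ | $1/3$ |
| $\varphi=t-1$ (classical) | $(1,0)$ | $3/4$ | $1/4$ |
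| $\varphi=t-\sqrt t$ | $(1,1/2)$ | $3/4$ | $1/4$ |
| $\psi=t^2$ | $(2,1)$ | $7/16$ | $9/16$ |
| $\psi=t^{7/4}$ | $(7/4,7/8)$ | $24/49$ | $25/49$ |
| $\psi=t^{3/2}$ | $(3/2,3/4)$ | $5/9$ | $4/9$ |
| $\psi=t^{5/4}$ | $(5/4,5/8)$ | $16/25$ | $9/25$ |
| $\psi=t^{3/4}$ | $(3/4,3/8)$ | $8/9$ | $1/9$ |

**Remark 1.** Theorem 2(ii) does not exclude oscillating runs with a better *average* factor. For the powers $t^q$ started at $x^0s^0=\mu_0e$, the possible gain is small. If $q\ge0.72$, every factor on (M2) exceeds $\frac1{11}$. If $q\le0.72$, strict feasibility of the first step on (M1) requires
$$\rho>\exp\Big(-\int_0^1\frac{dt}{G(t)}\Big)\ge\Big(\frac7{16}\Big)^{25/9}>\frac1{10}.$$
The gap then stays above a positive multiple of $\rho^k$, because the domain of $h$ is bounded below. So no power guarantees an average factor below $\frac1{11}$ with a constant update.

Outside the family $h_{\alpha,\beta}$, larger updates are possible.

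**Proposition 1.** Every $\theta\in(0,1)$ is admissible for some AET direction. No strictly decreasing direction admits all $\theta\in(0,1)$.

*Proof.* Choose $p\ge2$ with $(1-\theta/2)^p\le1-\theta$, and let
$$h(\ell)=2\big(1+\tfrac12(p-1)\ell\big)^{-1/(p-1)}-2.$$
This direction comes from $\varphi(\exp\ell)=\ell\exp\big(-\int_0^\ell(1/h(u)+1/u)\,du\big)$. It decreases to $-2$ and satisfies $h'=-(1+h/2)^p$.

Define $a_*$ and $\hat a_*$ by the two equations in (8). By convexity, $(1-t/2)^p\le1-t$ on $[0,\theta]$. Thus $0\le F'<1$ on $[0,a_*]$. Also $0\le\hat F'<1$ on $[0,\hat a_*]$. Both sequences converge monotonically, as in the first case of Lemma 2.

Now suppose that a strictly decreasing $h$ admits every update. By (8), $h'>-2(1+h)$ wherever $-1<h<0$. So $(1+h(\ell))\exp(2\ell)$ increases while it is positive, and $h>-1$ on $[0,\infty)$. Then (8) gives $\sqrt\rho>\frac12$, which fails for $\theta\ge\frac34$. □

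**Remark 2.** An admissible update still needs a safeguard. Take $Q=0$, $c=e$, $A=(\sqrt{n-1},1,\dots,1)$, $b=Ae$, and start at $x=s=e$ with $\mu_0=1$. The first step has $\Delta s_1=\frac12h(\gamma)(1+\sqrt{n-1})$. For $q=\frac54$ and $\theta=\frac12$, it is infeasible already when $n=17$.

From now on, $h$ is any direction, $\theta$ is admissible for it, and
$$\Gamma=\exp\Big(1+\sup_k\max\{a_k,\hat a_k\}\Big).$$
We also use a small constant $\eta>0$, depending only on $h$ and $\theta$, which is fixed in Section 4. In (5), the target may be a positive vector.

**Algorithm 1.** Full-Newton step algorithm with a constant update for CQO

> **Input**
> A direction $h$ and an admissible $\theta$ (default: $\psi(t)=t^{3/4}$, $\theta=\frac78$);
> an accuracy $\epsilon>0$;
> a strictly feasible $z^0$ and $\mu_0>0$ with $\|\ln(x^0s^0/\mu_0)\|\le\eta$.
>
> **begin**
> $z:=z^0$; $\mu:=\mu_0$; $T:=\lceil\sqrt n\,(\ln\Gamma)/\eta\rceil$;
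> **while** $x^Ts>\epsilon$ **do**
> $\quad\mu:=(1-\theta)\mu$;
> $\quad$compute the full step $z^+$ with target $\mu$;
> $\quad$**if** $z^+$ is balanced at $(1-\theta)\mu$ **then** $z:=z^+$;
> $\quad$**else** put $\omega:=xs$ and, for $t=1,\dots,T$, replace $z$ by its full step with target $\omega^{1-t/T}\mu^{t/T}$;
> **end while**
> **end.**

We call the second branch a *recentering*. It is a standard target-following procedure [9].

## 4 Analysis of convergence and complexity

In this section, all constants, including those in $O(\cdot)$, depend only on $h$ and $\theta$. For vectors, $O(\cdot)$ refers to the Euclidean norm.

Fix an optimal solution $z^*$. For $\mu>0$ and $0<\nu\le1$, put
$$\operatorname{sep}(\mu)=\min\Big\{\Big|\ln\frac{z_j^*z_l^*}\mu\Big|:\ z_j^*>0,\ z_l^*>0\Big\},\qquad H(\nu)=\ln\frac{8n^2\Gamma^2\chi}\nu .$$
Here $j=l$ is allowed, and the minimum of the empty set is $+\infty$. For a point $z$ balanced at $\mu$, let
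$$\lambda_j=\tfrac12\ln(z_j/z_{\bar j}),\qquad\Lambda=\{\ln(z_j^*/\sqrt\mu):z_j^*>0\},\qquad f=z^*/z .$$
Then $\lambda_{\bar j}=-\lambda_j$ and
$$\sqrt\mu\exp\lambda_j\le z_j\le\sqrt{\Gamma\mu}\exp\lambda_j.\tag{10}$$

We first show that each coordinate of $z$ is comparable to some $z_l^*$, to $\sqrt\mu$, or to some $\mu/z_l^*$.

**Lemma 3.** Let $z$ be balanced at $\mu$, and let $H=H(\nu)$.

(i) If $\lambda_j$ is farther than $H$ from $\Lambda$, then $f_j\le\exp(-H)$.

(ii) Every $\lambda_j$ lies within $2H$ of $\Lambda\cup\{0\}\cup(-\Lambda)$.

*Proof.* (i) If $f_j>\exp(-H)$, then (4) and (10) give
$$-H<\ln(z_j^*/\sqrt\mu)-\lambda_j\le\ln(n\Gamma^{3/2})\le H.$$

(ii) Suppose that the claim fails for $j$. After exchanging $j$ and $\bar j$ if necessary, $\lambda_j>2H$. By (i), $f_j,f_{\bar j}\le\frac12$. A conformal decomposition of $z-z^*$ therefore contains elementary vectors $g$ and $g'$ with
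$$g_j\ge\frac{z_j}{4n},\qquad g'_{\bar j}\ge\frac{z_{\bar j}}{4n}.$$
If $g_l\ne0$, then (4) gives
$$n\Gamma z_l\ge|z_l-z_l^*|\ge|g_l|\ge\frac{z_j}{4n\chi}.$$
Using (10), and arguing in the same way for $g'$, we obtain
$$g_l\ne0\ \Rightarrow\ \lambda_l\ge\lambda_j-H,\qquad\qquad g'_l\ne0\ \Rightarrow\ \lambda_l\ge-\lambda_j-H.\tag{11}$$

Consider the symmetric form $B(u,u')=\sum_{l=1}^{2n}u_lu'_{\bar l}$, which is positive semidefinite on $\mathcal W$ by (1). By (11), $\lambda_l>0$ on the support of $g$, so this support contains no pair of partners. Hence $B(g,g)=0$, and the Cauchy–Schwarz inequality gives $B(g,g')=0$.

On the other hand, suppose that $g_lg'_{\bar l}\ne0$. Then (11) gives $|\lambda_l-\lambda_j|\le H$, so both $\lambda_l$ and $\lambda_{\bar l}$ are farther than $H$ from $\Lambda$. By (i), $z-z^*$ is positive at $l$ and $\bar l$, and conformality gives $g_lg'_{\bar l}>0$. The term with $l=j$ is nonzero, so $B(g,g')>0$. This is a contradiction. □

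Suppose now that $\operatorname{sep}(\mu)>10H$. The sets $\Lambda$, $\{0\}$ and $-\Lambda$ are then more than $5H$ apart from one another. We give the index $j$ the *label* $\sigma_j=0$, $\frac12$ or $1$, according to which of these three sets is nearest to $\lambda_j$. The labels do not depend on $\nu$, and $\sigma_j+\sigma_{\bar j}=1$. Let $E_t$ be the projection onto the coordinates labelled $t$.

The next lemma says that $\mathcal W_z$ almost splits along the labels.

**Lemma 4.** Let $z$ be balanced at $\mu$, and let $\operatorname{sep}(\mu)>10H(\nu)$. Then
$$\begin{aligned}\operatorname{dist}_z(E_td)&\le\nu\|d\|&&\text{for }d\in\mathcal W_z,\ t\in\{0,\tfrac12,1\},\\ \operatorname{dist}_z(E_te)&\le\nu&&\text{for }t\in\{\tfrac12,1\}.\end{aligned}\tag{12}$$

*Proof.* Write $H=H(\nu)$. By Lemma 3(ii), indices $j,l$ with different labels satisfy $|\lambda_j-\lambda_l|>H$.

Decompose $zd$ conformally into elementary vectors $g$, and put $d^g=g/z$. Then $\sum_g\|d^g\|_1=\|d\|_1$. Let $l(g)$ minimize $\lambda_l$ over the support of $g$. If $\sigma_j\ne\sigma_{l(g)}$, then (10) gives
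$$|d_j^g|\le\chi\sqrt\Gamma\exp(-H)\,|d^g_{l(g)}|.$$
Let $d'\in\mathcal W_z$ be the sum of those $d^g$ for which $\sigma_{l(g)}=t$. Coordinate $j$ of $E_td-d'$ is a signed sum of entries $d_j^g$ with $\sigma_j\ne\sigma_{l(g)}$. Its modulus is thus at most $\chi\sqrt\Gamma\exp(-H)\|d\|_1$. Therefore
$$\operatorname{dist}_z(E_td)\le2n\chi\sqrt\Gamma\exp(-H)\|d\|\le\nu\|d\|.$$

Apply the first of these bounds to $d=e-f$, whose norm is at most $3n\Gamma$ by (4). For $t\in\{\frac12,1\}$, Lemma 3(i) gives $\|E_tf\|\le\sqrt{2n}\exp(-H)$. Hence
$$\operatorname{dist}_z(E_te)\le(6n^2\Gamma^{3/2}\chi+\sqrt{2n})\exp(-H)\le\nu.\qquad\square$$

Given the labels, let $J=\{i\le n:\sigma_i=\frac12\}$ and $K=\{1,\dots,n\}\setminus J$. The two model problems suggest the vectors
$$\bar\ell_i^{\,k}=\begin{cases}a_k,&i\in K,\\ \hat a_k,&i\in J,\end{cases}\qquad\qquad\bar d^{\,k}=h(a_k)E_1e+\tfrac12h(\hat a_k)E_{1/2}e .$$
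By (7),
$$S\bar d^{\,k}=h(\bar\ell^{\,k}),\qquad\bar\ell^{\,k+1}=\bar\ell^{\,k}+S\ln(e+\bar d^{\,k})+\gamma e.\tag{13}$$

We now compare one full step with this model, with constants independent of the dimension.

**Lemma 5.** There are constants $\bar\delta\in(0,1]$, $C\ge1$, $\kappa\in(0,1)$ and $k_0$ with the following property. Let $z$ be strictly feasible, with labels satisfying (12). Put $\delta=\|\ln(xs/\mu)-\bar\ell^{\,k}\|$, and suppose that $\delta,\nu\le\bar\delta$. Then $z$ is balanced at $\mu$, and the full step $z^+=z(e+d)$ with target $\mu$ satisfies:

(i) $\|d-\bar d^{\,k}\|\le C(\delta+\nu)$, and all entries of $e+d$ lie in $[1/C,C]$;

(ii) the new error $\delta^+=\|\ln(x^+s^+/(\rho\mu))-\bar\ell^{\,k+1}\|$ is at most $C(\delta+\nu)$;

(iii) $\delta^+\le\kappa\delta+C\nu$ if $k\ge k_0$.

*Proof.* By admissibility and (8), the numbers $a_k$, $\hat a_k$, $1+h(a_k)$ and $1+\frac12h(\hat a_k)$ lie between two positive constants. If $\bar\delta$ is small, then $0\le\ln(x_is_i/\mu)\le\ln\Gamma$ for all $i$, so $z$ is balanced at $\mu$.

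Let $\xi$ and $\xi^+$ be the vectors whose norms define $\delta$ and $\delta^+$, and let $u=d-\bar d^{\,k}$. From (5), (12) and (13),
$$\operatorname{dist}_z(u)=O(\nu),\qquad Su=h'(\bar\ell^{\,k})\xi+O(\delta^2).\tag{14}$$
Here and below we use $\|\xi^2\|\le\|\xi\|^2$. Inequality (2) gives $\|u\|=O(\delta+\nu)$, which proves (i) for small $\bar\delta$. By (13),
$$\xi^+=\xi+S\ln\Big(e+\frac u{e+\bar d^{\,k}}\Big)=\xi+S\Big(\frac u{e+\bar d^{\,k}}\Big)+O(\delta^2+\nu),\tag{15}$$
which proves (ii).

For (iii), note that $|1+h'(a_*)|<1$ by (8). Choose $k_0$ and $\kappa_0\in(0,1)$ such that
$$|1+h'(a_k)|,\ \ |F'(a_k)|,\ \ |\hat F'(\hat a_k)|\ \le\kappa_0\qquad(k\ge k_0).$$
In particular, $|h'(a_k)|\ge1-\kappa_0$ for these $k$.

For $i\in K$, one of the indices $i,\bar i$ has label $0$ and the other has label $1$. Collect the corresponding entries of $u$ in vectors $u^0,u^1\in\mathbb R^K$, and put $p^t=u^t/h'(a_k)$. Up to errors $O(\delta^2+\nu)$, equations (14) and (15) give
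$$\xi_K=p^0+p^1,\qquad\xi_K^+=(1+h'(a_k))p^0+F'(a_k)p^1,\qquad\xi_J^+=\hat F'(\hat a_k)\xi_J.\tag{16}$$

It remains to show that $p^0$ and $p^1$ are nearly orthogonal. Applying (12) to the projection of $u$ onto $\mathcal W_z$ gives $\operatorname{dist}_z(E_tu)=O(\nu)$. Now apply (3) to both vectors $E_0u\pm E_1u$. With $w=xs/\mu$, this yields
$$\Big|\sum_{i\in K}w_iu_i^0u_i^1\Big|=O\big(\nu(\delta+\nu)\big).$$
On $K$ we have $w_i=\exp(a_k)(1+O(\delta))$. Hence $|(p^0)^Tp^1|=O(\delta^3+\nu\delta+\nu^2)$.

For scalars $m_0,m_1$ of modulus at most $\kappa_0$,
$$\|m_0p^0+m_1p^1\|^2\le\kappa_0^2\|p^0+p^1\|^2+4|(p^0)^Tp^1|.$$
Together with (16), this gives
$$\delta^+\le\kappa_0\delta+O\big(\delta^{3/2}+\sqrt{\nu\delta}+\nu\big).$$
For small $\bar\delta$, the first error term is at most $\frac14(1-\kappa_0)\delta$. By the arithmetic-geometric mean inequality, the second is at most $\frac14(1-\kappa_0)\delta+O(\nu)$. So (iii) holds with $\kappa=\frac12(1+\kappa_0)$. □

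Put $M=(2C)^{k_0}+C/(1-\kappa)$. We fix $\eta>0$ such that
$$M\eta\le\bar\delta,\qquad\ln(1/\eta)\ge\ln C+\gamma,$$
and small enough for Lemma 6 below.

We call $\mu$ *critical* if $\operatorname{sep}(\mu)\le10H(\eta)$. In other words, $\mu$ is within a factor $(8n^2\Gamma^2\chi/\eta)^{10}$ of a product of two positive coordinates of $z^*$. There are at most $n(n+1)/2$ such products.

**Theorem 3.** Let $\theta$ be admissible for $h$, and let $z^0$ be strictly feasible with $\|\ln(x^0s^0/\mu_0)\|\le\eta$.

(i) Suppose that none of $\mu_1,\dots,\mu_N$ is critical. Then the plain iteration produces strictly feasible points $z^1,\dots,z^N$. For one fixed set $J$ and all $0\le k\le N$, the point $z^k$ is balanced at $\mu_{k+1}$ and $\|\ell^k-\bar\ell^{\,k}\|\le M\eta$.

(ii) Suppose that no $\mu_k$ with $k\ge1$ is critical, as is the case for all sufficiently small $\mu_0$. Then $z^k$ converges to an optimal solution, and $J$ consists of the indices $i$ with $x_i=s_i=0$ in every optimal solution. Moreover,
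$$\frac{x_i^{k+1}s_i^{k+1}}{x_i^ks_i^k}\to1-\theta\quad\text{for all }i,\qquad\frac{(x^k)^Ts^k}{\mu_{k+1}}\to(n-|J|)\exp a_*+|J|\exp\hat a_*.\tag{17}$$

*Proof.* (i) Write $H=H(\eta)$ and $\delta_k=\|\ell^k-\bar\ell^{\,k}\|$. We have $\bar\ell^{\,0}=\gamma e$ whatever the labels, so $\delta_0\le\eta$ and $z^0$ is balanced at $\mu_1$. Let $\sigma$ be the labels of $(z^0,\mu_1)$.

We argue by induction. Suppose that $k<N$, that $\delta_k\le M\eta$, and that the labels have been $\sigma$ so far. Lemmas 4 and 5, with $\nu=\eta$, show that $z^{k+1}$ is strictly feasible. If $k<k_0$, repeated use of Lemma 5(ii) gives $\delta_{k+1}\le(2C)^{k+1}\eta\le M\eta$. If $k\ge k_0$, then $\delta_{k+1}\le(\kappa M+C)\eta\le M\eta$. In both cases $z^{k+1}$ is balanced at $\mu_{k+2}$.

If $k+1<N$, we must also check that the labels persist. The step changes each $\lambda_j$ by at most $\ln C$, and it shifts $\Lambda$ by $\gamma/2$. Since $H\ge\ln C+\gamma$, the new $\lambda_j$ is within $3H$ of the set corresponding to its old label. It is within $2H$ of the set corresponding to its new label. Distinct sets are more than $5H$ apart, so the two labels agree.

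(ii) The number $\operatorname{sep}(\mu_{k+1})$ is infinite or eventually grows linearly in $k$. So Lemma 4 applies at step $k$ with numbers $\nu_k\le\eta$ that tend to zero geometrically. By Lemma 5(iii), $\delta_k\to0$ geometrically. This proves (17).

By Lemma 5(i), the steps satisfy $\sum_k\|d^k-\bar d^{\,k}\|<\infty$. Hence the coordinates labelled $0$ converge to positive limits. Those labelled $\frac12$ and $1$ tend to zero, with limiting ratios $\sqrt\rho$ and $\rho$. The limit is feasible and complementary, so it is optimal. By (4), every optimal solution is at most $n\Gamma z^k$ for all $k$, and so it vanishes wherever this limit does. This identifies $J$. □

The last lemma shows that recentering succeeds at every value of $\mu$, critical or not.

**Lemma 6.** Let $\eta$ be a sufficiently small constant, and let $z$ be balanced at $\mu$. Then the $T$ recentering steps are strictly feasible, and their last point satisfies $\|\ln(xs/\mu)\|\le\eta$.

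*Proof.* Let $\omega_t=\omega^{1-t/T}\mu^{t/T}$. Then $\mu e\le\omega_t\le\Gamma\mu e$ and $\|\ln(\omega_{t-1}/\omega_t)\|\le\eta$. We show by induction that $\|\ln(xs/\omega_t)\|\le\eta$ after step $t$. This is trivial for $t=0$.

Before step $t$, the vector $\ell=\ln(xs/\omega_t)$ has norm at most $2\eta$. Inequality (2), with $\Gamma\exp(4\eta)$ in place of $\Gamma$, gives $\|d\|=O(\eta)$. So the step is strictly feasible. Since $h(0)=0$ and $h'(0)=-1$, the new error is
$$\ell+S\ln(e+d)=\ell+h(\ell)+O(\eta^2)=O(\eta^2).$$
Its norm is at most $\eta$ when $\eta$ is small. □

**Theorem 4.** Let $\theta$ be admissible for $h$, and let $0<\epsilon\le n\mu_0/2$. Algorithm 1 returns a strictly feasible point with $x^Ts\le\epsilon$ after solving at most
$$\frac{\ln(n\mu_0/\epsilon)}{-\ln(1-\theta)}+O\Big(\min\Big\{\sqrt n\,\ln\frac{n\mu_0}\epsilon,\ \ n^{2.5}\ln(2n\chi)\Big\}\Big)$$
Newton systems. The hidden constant depends only on $h$ and $\theta$.

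*Proof.* After $k$ passes through the loop, the iterate is balanced at $\mu_{k+1}$, by the acceptance test or by Lemma 6. Thus the next trial step is defined, and the gap is at most $n\Gamma\rho^k\mu_0$. The number of passes is therefore at most
$$N=\big\lceil\gamma^{-1}\ln(n\Gamma\mu_0/\epsilon)\big\rceil.$$
Each pass solves one system, and each recentering solves $T=O(\sqrt n)$ more.

Cut the sequence of passes after every recentering. Each resulting block starts at a point with $\|\ln(xs/\mu)\|\le\eta$. By Theorem 3(i), a block that ends with a recentering must contain a critical target.

The numbers $\ln\mu_k$ have spacing $\gamma$. The critical values of $\ln\mu$ lie in at most $n(n+1)/2$ intervals of length $20H(\eta)$. Hence the number of recenterings is at most
$$\min\Big\{N,\ \frac{n(n+1)}2\Big(1+\frac{20H(\eta)}\gamma\Big)\Big\}.$$
Since $H(\eta)=O(\ln(2n\chi))$, the result follows. □

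With the default choices, the bound is
$$\tfrac13\log_2(n\mu_0/\epsilon)+O\big(n^{2.5}\ln(2n\chi)\big).$$
For $q=\frac54$, Theorem 2(i) shows that no choice of targets can bring the coefficient of $\log_2(1/\epsilon)$ below $1/\log_2(25/9)>\frac23$ on all problems.

## 5 Comparison with published numerical experiments

Formula (17) can be compared with the runs reported in [11]. For $\psi(t)=t^q$, the equation $h(a_*)=-\theta$ gives
$$\exp a_*=\Big(\frac{2-q\theta}{2-2q\theta}\Big)^{2/q}.$$
Take $q=\frac54$, $\theta=\frac12$, $J=\emptyset$ and $n\mu_0=(x^0)^Ts^0$. Then (17) becomes
$$(x^k)^Ts^k\sim\tfrac12\big(\tfrac{11}6\big)^{8/5}\,2^{-k}\,(x^0)^Ts^0\approx1.31873\cdot2^{-k}\,(x^0)^Ts^0.\tag{18}$$
Table 2 lists the first $k$ at which (18) falls below $10^{-4}$, together with its value there. We ran no new experiments. The starting points of [11] are not claimed to satisfy the hypotheses of Theorem 3, so the table is only an illustration.

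**Table 2.** Formula (18) and the results in [11, Tables 1 and 2]. Final gaps are in units of $10^{-5}$.

| Example of [11] | $(x^0)^Ts^0$ | Predicted $k$ | Reported $k$ | Predicted gap | Reported gap |
|---|---|---|---|---|---|
| 1 | 10.5 | 18 | 18 | 5.282 | 5.28 |
| 2 | 8.8285 | 17 | 17 | 8.882 | 8.88 |
| 3 | 63.8633 | 20 | 20 | 8.032 | 8.03 |
| 4 | 19.1011 | 18 | 18 | 9.609 | 9.60 |
| 5 | 54.0256 | 20 | 20 | 6.794 | 6.79 |
| 6, $n=100$ | 150 | 21 | 21 | 9.432 | 9.43 |
| 6, $n=1000$ | 1500 | 25 | 25 | 5.895 | 5.89 |
| 6, $n=7000$ | 10500 | 28 | 28 | 5.158 | 5.15 |

In every row the iteration counts agree, and the reported gap is the predicted one truncated to three digits. The prediction uses no problem data other than the initial gap.

For $q=2$, the update $\theta=\frac12$ is not admissible. The numbers $w_k=\exp a_k$ satisfy
$$w_{k+1}=w_k+\frac12+\frac1{4w_k-2},$$
so the gap on (M1) decreases only like $k\,2^{-k}$. This is consistent with the two or three additional iterations reported for that power.

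## 6 General conclusion

We have shown that two scalar recursions describe full Newton steps with an admissible constant update on every strictly feasible CQO problem, outside at most $n(n+1)/2$ ranges of the barrier parameter. With a safeguard, these ranges cost $O(n^{2.5}\ln(2n\chi))$ additional steps in total. The power sought in [11] is $\frac34$: among the Darvay–Takács powers, it has the widest range of admissible updates and the best guaranteed Q-linear factor for a constant update.

Our constants are not explicit, and we do not claim that they stay bounded as $\theta$ approaches $\theta^*$. It would be useful to estimate them, to determine the exact best average factor in Remark 1, and to find the corresponding model problems for semidefinite optimization.

## References

[1] Achache, M. *A new primal-dual path-following method for convex quadratic programming*, Comput. Appl. Math., 25(1) (2006), 97–110.

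[2] Cui, B., Li, H. and Miao, X. *Extending Tardos's theorem to separable convex quadratic programming*, arXiv:2610.07465 (2026).

[3] Dadush, D., Huiberts, S., Natura, B. and Végh, L.A. *A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix*, Math. Program., 204 (2024), 135–206.

[4] Darvay, Z. *New interior point algorithms in linear programming*, Adv. Model. Optim., 5(1) (2003), 51–92.

[5] Darvay, Z., Papp, I.M. and Takács, P.R. *Complexity analysis of a full-Newton step interior-point method for linear optimization*, Period. Math. Hungar., 73 (2016), 27–42.

[6] Darvay, Z. and Takács, P.R. *New method for determining search directions for interior-point algorithms in linear optimization*, Optim. Lett., 12 (2018), 1099–1116.

[7] Granot, F. and Skorin-Kapov, J. *Towards a strongly polynomial algorithm for strictly convex quadratic programs: An extension of Tardos' algorithm*, Math. Program., 46 (1990), 225–236.

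[8] Hall, L.A. and Vanderbei, R.J. *Two-thirds is sharp for affine scaling*, Oper. Res. Lett., 13 (1993), 197–201.

[9] Jansen, B., Roos, C., Terlaky, T. and Vial, J.-Ph. *Primal-dual target-following algorithms for linear programming*, Ann. Oper. Res., 62 (1996), 197–231.

[10] Kheirfam, B. and Nasrollahi, A. *An extension for identifying search directions for interior-point methods in linear optimization*, Asian-Eur. J. Math., 13 (2020), 2050014.

[11] Kraria, A., Merikhi, B. and Benterki, D. *An improved search direction based on algebraic equivalent transformation technique for convex quadratic optimization*, Iran. J. Numer. Anal. Optim., 16(1) (2026), 220–242.

[12] Mizuno, S. *A superlinearly convergent infeasible-interior-point algorithm for geometrical LCPs without a strictly complementary condition*, Math. Oper. Res., 21 (1996), 382–400.

[13] Monteiro, R.D.C. and Tsuchiya, T. *Limiting behavior of the derivatives of certain trajectories associated with a monotone horizontal linear complementarity problem*, Math. Oper. Res., 21 (1996), 793–814.

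[14] Monteiro, R.D.C. and Tsuchiya, T. *A new iteration-complexity bound for the MTY predictor-corrector algorithm*, SIAM J. Optim., 15 (2005), 319–347.

[15] Monteiro, R.D.C. and Wright, S.J. *Local convergence of interior-point algorithms for degenerate monotone LCP*, Comput. Optim. Appl., 3 (1994), 131–155.

[16] Rockafellar, R.T. *The elementary vectors of a subspace of $R^N$*, in Combinatorial Mathematics and Its Applications, University of North Carolina Press, 1969, 104–127.

[17] Stoer, J., Wechs, M. and Mizuno, S. *High order infeasible-interior-point methods for solving sufficient linear complementarity problems*, Math. Oper. Res., 23 (1998), 832–862.

[18] Vavasis, S.A. and Ye, Y. *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Program., 74 (1996), 79–120.

[19] Zaoui, B., Benterki, D. and Khelladi, S. *New efficient descent direction of a primal-dual path-following algorithm for linear programming*, Stat. Optim. Inf. Comput., 12 (2024), 1098–1112.

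[20] Zaoui, B., Benterki, D. and Khelladi, S. *Efficient descent direction of a primal-dual interior point algorithm for convex quadratic optimization*, J. Inf. Optim. Sci., (2025).

[21] Zaoui, B., Benterki, D., Kraria, A. and Raouache, H. *Interior-point algorithm for linear programming based on a new descent direction*, RAIRO Oper. Res., 57 (2023), 2473–2491.
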